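# THE LAW OF THE ITERATED LOGARITHM FOR SERIES REGRESSION ESTIMATORS WITH REMOTE HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

Legendre and trigonometric series estimators of a regression function at a point $x$ use responses observed far from $x$. We determine how heavy these responses may be in the law of the iterated logarithm of Härdle (1984). We assume degrees asymptotic to $\kappa n^\alpha$, $0<\alpha<1$, regularity near $x$ including a conditional moment of order above two, and, for Legendre series, a design supported inside $(-1,1)$. With $p=2/(1+\alpha)<2$, the law holds if $|Y|^p(\log|Y|)^{p-1}(\log\log|Y|)^{-p/2}$ is integrable. For the degrees $\lfloor\kappa n^\alpha\rfloor$ we show that no weaker moment condition suffices, and we give a necessary and sufficient condition. For these degrees there are examples with $E|Y|^p<\infty$ in which the constant in the law is multiplied by any prescribed factor in $[1,\infty]$.

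*AMS subject classification.* Primary 60F15; secondary 62G08, 42A61.

*Key words and phrases.* Law of the iterated logarithm, orthogonal series regression, infinite variance, random trigonometric sums.

**1. Introduction and background.** Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $E|Y|<\infty$, design density $f_X$ and regression function $m$. Series estimators of $m(x)$ are built from

$$S_n=\sum_{i=1}^n\{K_{r(n)}(X_i)Y_i-EK_{r(n)}(X)Y\},\tag{1.1}$$

where $K_r$ is the projection kernel of degree $r$ at $x$.

Hall (1981) obtained laws of the iterated logarithm (LIL) for kernel and series density estimators. Härdle (1984) treated kernel and Legendre regression estimators, assuming $EY^2<\infty$ and a summability condition on truncated second moments. He left the trigonometric case open. For kernel regression, Hall (1991) needed only a finite error variance. Arcones (1997) characterized the compact LIL for a class of triangular arrays of empirical processes, by conditions that include convergence in probability.

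A compactly supported kernel eventually ignores all observations outside a neighbourhood of $x$. A projection kernel gives them weights of order one, which oscillate with $r$. We ask what must be assumed about these remote observations. Let $r(n)=\lfloor\kappa n^\alpha\rfloor$ and put

$$p=\frac2{1+\alpha},\qquad \psi(y)=\frac{y^p(\log y)^{p-1}}{(\log\log y)^{p/2}}.$$

In tail and moment conditions, logarithms smaller than one are replaced by one. When the remote noise is independent of the design, we show that the iterated logarithm rate holds if and only if

$$E\frac{|Y|^p}{(\log\log|Y|)^{p/2}}<\infty\quad\text{and}\quad P(|Y|>y)=O(1/\psi(y)).\tag{1.2}$$

The first condition, of the type found by Feller (1946), excludes a single very large response. The second limits the joint effect of about $\log n$ smaller responses, whose weights line up at one of the many degrees used between $n$ and $2n$. We compute the resulting limit superior exactly. It can differ for two asymptotically equal sequences of degrees.

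The closest general result known to us is that of Einmahl and Li (2008) for i.i.d. sums in Banach spaces. They place the limit superior between the maximum and the sum of two constants, one determined by weak variances and one by expected norms. Theorem 1 shows exactly how the corresponding two effects combine in (1.1).

The second effect is related to random Fourier series. A factor $(\log n)^{1-1/p}$ appears in the work of Marcus and Pisier (1984) on stable series; see also Cuzick and Lai (1980) and Talagrand (1995). We need the exact constant, which has the form of the ground state energy in the random energy model of Derrida (1981). The use of concentration to replace a maximum by its mean follows Kuelbs and Zinn (1979) and de Acosta (1981).

Section 2 states the results for general kernels and Section 3 proves them. Sections 4 and 5 treat the two classes of estimators. Our assumptions near $x$ and on $r(n)$ are not implied by Härdle's. It is the condition away from $x$ that is made sharp.

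**2. A law of the iterated logarithm for arrays with oscillating kernels.** Let $X$ take values in a compact interval $D$ with interior point $x$, and let $U$ be an open interval containing $x$. Throughout we assume that, for some $q\in(2,3]$,

$$f_X(u)\ \text{ and }\ E(|Y|^q\mid X=u)\ \text{ are bounded on }U.\tag{2.1}$$

The kernels satisfy, for $u\in D$ and $r,r'\ge0$,

$$\begin{gathered}|K_r(u)|\le C\min(r+1,|u-x|^{-1}),\qquad |K_r(u)-K_{r'}(u)|\le C|r-r'|,\\ \int_D(K_r-K_{r'})^2\,du\le C|r-r'|,\end{gathered}\tag{2.2}$$

$$\operatorname{var}(K_r(X)Y1\{X\in U\})\sim\sigma^2r,\qquad\sigma>0.\tag{2.3}$$

The degrees $r(n)$ are nondecreasing integers with $r(n)\sim\kappa n^\alpha$, where $\kappa>0$ and $0<\alpha<1$. We call them *standard* if $r(n)=\lfloor\kappa n^\alpha\rfloor$. Put

$$b_n=(2\sigma^2\kappa n^{1+\alpha}\log\log n)^{1/2},\qquad B_j=\{n:2^j<n\le2^{j+1}\}.$$

The usual LIL states that $\limsup\pm S_n/b_n=1$ a.s.

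Write $S_n=S_n^0+R_n$, where $R_n$ is (1.1) with $Y$ replaced by $Y^*=Y1\{X\notin U\}$. By (2.1), each tail condition below holds for $Y$ if and only if it holds for $Y^*$. Define

$$A_j^\pm=E\max_{n\in B_j}(\pm R_n/b_n),\qquad \Lambda\{A_j\}=\inf\Big\{c>0:\sum_jj^{-(c-A_j)_+^2}<\infty\Big\},\tag{2.4}$$

with $\inf\emptyset=\infty$, and let $\Lambda^\pm=\Lambda\{A_j^\pm\}$. Since $A_j^\pm\ge0$, we have $\Lambda^\pm\ge1$. The series $\sum P(|Y|>b_n)$ converges exactly when

$$E\,|Y|^p(\log\log|Y|)^{-p/2}<\infty.\tag{2.5}$$

THEOREM 1. (a) *If* (2.5) *holds, then* $\limsup\pm S_n/b_n=\Lambda^\pm$ *a.s.*

(b) *If* (2.5) *fails and*

$$\liminf_{j\to\infty}\ \inf_{u\in D\setminus U}2^{-j}\sum_{n\in B_j}K_{r(n)}^2(u)>0,\tag{2.6}$$

*then* $\limsup|S_n|/b_n=\infty$ *a.s.*

Under (2.6), the usual LIL therefore holds if and only if (2.5) holds and $\Lambda^+=\Lambda^-=1$. No structure is imposed here on the joint law outside $U$.

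To evaluate $\Lambda^\pm$ we use two further assumptions. First, uniformly on $D\setminus U$,

$$K_r(u)=\operatorname{Re}\{z(u;r\theta)e^{\mathrm ir\varphi(u)}\}+O(1/r),\qquad z(u;\omega)=z_+(u)e^{\mathrm i\omega}+z_-(u)e^{-\mathrm i\omega}.\tag{2.7}$$

Here $\theta$ is a real constant, $z_\pm$ are bounded, $|z|$ is bounded away from zero, and $\varphi(X)$ has a density. Second,

$$Y^*=Y^\circ+s(X)W,\tag{2.8}$$

where $E(Y^\circ)^2<\infty$, $W$ is independent of $X$, and $s$ is bounded, vanishes on $U$, and satisfies $P(s(X)\ne0)>0$. Let

$$g(v)=\log I_0(v)=\log\Big(\frac1{2\pi}\int_0^{2\pi}e^{v\cos w}\,dw\Big),$$

$$\rho_n=\frac1{b_n}\inf_{t>0}\frac{\alpha\log n+nE\,g\big(t\,|s(X)z(X;r(n)\theta)|\,W\big)}{t},\qquad\rho_j^*=\max_{n\in B_j}\rho_n.\tag{2.9}$$

THEOREM 2. *Let the degrees be standard, and assume* (2.5), (2.7) *and* (2.8). *If $\psi(y)P(|W|>y)$ is bounded, then $\rho_j^*$ is bounded and $A_j^\pm-\rho_j^*\to0$. Otherwise $\rho_j^*$, $A_j^+$ and $A_j^-$ are unbounded. In both cases*

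$$\limsup\pm S_n/b_n=\Lambda\{\rho_j^*\}\quad\text{a.s.}$$

Together with Theorem 1(b), this gives the criterion (1.2). The next theorem again allows an arbitrary joint law outside $U$.

THEOREM 3. (a) *The usual LIL holds if* (2.5) *holds and $\psi(y)P(|Y|>y)\to0$. In particular it holds if $E\psi(|Y|)<\infty$.*

(b) *Under* (2.5), *with $A^\pm=\limsup A_j^\pm$,*

$$\max(1,A^\pm)\le\Lambda^\pm\le\max(1,A^\pm+\sqrt{p-1}).$$

(c) *If $r(n)$ takes at most $j$ values on $B_j$ for large $j$, then $E|Y|^p<\infty$ suffices for the usual LIL.*

The following examples show that the moment condition in (a) and both bounds in (b) are best possible, and that (c) fails for standard degrees.

THEOREM 4. *Let the degrees be standard, and assume* (2.7) *and $P(X\notin U)>0$. Keep the design and the responses on $U$, and set $Y=W$ outside $U$, with $W$ independent of $X$. Each of the following can be achieved by a $W$ with a symmetric density and $E|W|^p<\infty$.*

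(a) *Given a nondecreasing $\psi_1\ge0$ with $\liminf_{y\to\infty}\psi_1(y)/\psi(y)=0$, we have $E\psi_1(|W|)<\infty$ and $\limsup\pm S_n/b_n=\infty$ a.s.*

(b) *Given $A\in(0,\infty)$ and $d\in[0,p-1]$, we have $A^\pm=A$ and $\limsup\pm S_n/b_n=\max(1,A+\sqrt d)$ a.s.*

**3. Proofs.** The letters $c,C$ denote positive constants that may change. Put $\beta_j=b_{2^j}\asymp2^{j/p}(\log j)^{1/2}$ and $\bar r=r(2^{j+1})$.

We use the following case of the Fuk–Nagaev inequality of Einmahl and Li (2008). Let $\xi_1,\dots,\xi_n$ be independent centred vectors in $\mathbb R^N$ with the maximum norm, and let $v$ be the largest variance of a coordinate of their sum. For $q>2$ and $y>0$,

$$P\Big(\max_{k\le n}\Big\|\sum_{i\le k}\xi_i\Big\|\ge2E\Big\|\sum_{i\le n}\xi_i\Big\|+y\Big)\le e^{-y^2/(3v)}+C_qy^{-q}\sum_iE\|\xi_i\|^q.\tag{3.1}$$

The first lemma describes the local part of the sum.

LEMMA 1. *Let $\varepsilon>0$, and fix a sign.*

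(i) *Let $n_j\in B_j$ and let $y_j\ge0$ be bounded. If $\sum j^{-y_j^2}<\infty$, then a.s. $\pm S^0_{n_j}/b_{n_j}\le y_j+\varepsilon$ eventually. If the series diverges, then a.s. $\pm S^0_{n_j}/b_{n_j}\ge y_j-\varepsilon$ infinitely often.*

(ii) *Cut each $B_j$ into $M$ intervals of nearly equal length. If $M$ is large, then a.s. the oscillation of $S_n^0/b_n$ on each interval is eventually at most $\varepsilon$.*

PROOF. By (2.1) and (2.2),

$$E\max_{r\le\bar r}|K_r(X)Y|^q1\{X\in U\}\le C\bar r^{\,q-1}.\tag{3.2}$$

Consider a sum of $k\asymp2^j$ terms of $S^0_{n_j}$. By (2.3) and the Berry–Esseen theorem, its distribution function is within $O((\bar r/2^j)^{q/2-1})$ of the corresponding normal one. This error is summable in $j$. Since $\log\log n_j\sim\log j$, the first assertion of (i) follows from the Borel–Cantelli lemma.

For the second, split $S^0_{n_j}$ at $i=2^{j-M}$ with $M$ large. By the same estimate, the initial part is eventually at most $\varepsilon b_{n_j}/2$ in absolute value. The remaining part, with the chosen sign, exceeds $(y_j-\varepsilon/2)b_{n_j}$ with probability at least $j^{-y_j^2}/3$, less a summable error. These events are independent within each residue class of $j$ modulo $M+1$, and their probabilities have infinite sum in some class. This proves (i).

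For (ii), let $Z(r)$ be the centred sum of $K_r(X_i)Y_i1\{X_i\in U\}$ over a fixed set of at most $2^{j+1}$ indices. Rosenthal's inequality gives, for $r,r'\le\bar r$,

$$E|Z(r)-Z(r')|^q\le C\{(2^j|r-r'|)^{q/2}+2^j|r-r'|^{q-1}\}\le C(2^j|r-r'|)^{q/2}.$$

As $q>2$, dyadic chaining yields $E\max_{r\le\bar r}|Z(r)|\le C(2^j\bar r)^{1/2}=o(\beta_j)$.

Let $n_0$ be the first point of one of the intervals. For $n$ in that interval, $S^0_n-S^0_{n_0}$ consists of a sum over $i\le n_0$ with kernel $K_{r(n)}-K_{r(n_0)}$ and a sum over $n_0<i\le n$ with kernel $K_{r(n)}$. Regard each as a vector indexed by the degrees used in the interval. Both have $v\le C2^j\bar r/M$ for large $j$. By (3.1) and (3.2), the probability that either exceeds $\varepsilon\beta_j/4$ in norm somewhere in the interval is at most

$$2j^{-c\varepsilon^2M}+C_\varepsilon(\bar r/2^j)^{q/2-1},$$

which is summable for large $M$. Finally, $|S_{n_0}^0|\le3b_{n_0}$ eventually by (i), and $b_n/b_{n_0}=1+O(1/M)$. ∎

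LEMMA 2. *Let $(X_i,Z_i)$ be i.i.d. with $E|Z|<\infty$, and let the functions $F_l$, $F_{li}$, $l\le N$, be bounded by one.*

(i) *For every $\tau>0$,*

$$E\max_{k\le n,\ l\le N}\Big|\sum_{i\le k}\{F_l(X_i)Z_i-EF_l(X)Z\}\Big|\le C\{\tau\log2N+nE\min(|Z|,Z^2/\tau)\}.$$

(ii) *Let $\beta>0$, $\eta=nE\min(|Z|/\beta,Z^2/\beta^2)$ and*

$$T=\beta^{-1}\max_l\sum_{i\le n}\{F_{li}(X_i)Z_i-EF_{li}(X)Z\}.$$

*Then $T-ET=T_1+T_2$ with $E|T_1|\le C\eta$ and $ET_2^2\le C\eta$.*

PROOF. In (i), the variables $Z_i1\{|Z_i|>\tau\}$ contribute at most $2nE(|Z|;|Z|>\tau)$. For the rest, Doob's inequality and $e^v\le1+v+v^2$, $|v|\le1$, bound the probability that the maximum exceeds $y$ by

$$2N\exp\{-y/(2\tau)+nE(Z^2;|Z|\le\tau)/(4\tau^2)\}.$$

Integrating the minimum of this bound and one gives (i).

In (ii), form $T'$ from the variables $Z_i1\{|Z_i|\le\beta\}$. Then $E|T-T'|\le2\eta$, and the Efron–Stein inequality gives $\operatorname{var}T'\le C\eta$. ∎

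Condition (2.5) implies

$$\sum_j\eta_j<\infty,\qquad\eta_j=2^jE\min(|Y^*|/\beta_j,\ |Y^*|^2/\beta_j^2).\tag{3.3}$$

Indeed, since $1<p<2$, the numbers $2^j\min(y/\beta_j,y^2/\beta_j^2)$ grow geometrically until $\beta_j\asymp y$ and then decay geometrically. Their sum is at most $C+Cy^p(\log\log y)^{-p/2}$.

The kernels are uniformly bounded outside $U$. Hence Lemma 2(ii) and (3.3) give, for any nonrandom nonempty sets $\Delta_j\subset B_j$,

$$\max_{n\in\Delta_j}(\pm R_n/b_n)-E\max_{n\in\Delta_j}(\pm R_n/b_n)\to0\quad\text{a.s. and in }L^1.\tag{3.4}$$

PROOF OF THEOREM 1. (a) It suffices to treat the plus sign. Fix $\varepsilon>0$ and cut the blocks as in Lemma 1(ii). For $c>0$ put $y_j=(c-A_j^+)_+$.

If $c>\Lambda^+$, then $\sum j^{-y_j^2}<\infty$, which forces $y_j=c-A_j^+$ eventually. Apply Lemma 1(i) at the first point of each of the $M$ intervals, and then Lemma 1(ii). This gives $S_n^0/b_n\le y_j+2\varepsilon$ on $B_j$ eventually. By (3.4), $\limsup S_n/b_n\le c+2\varepsilon$.

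If $c<\Lambda^+$, the series diverges. Let $\Delta_j$ be the interval for which $E\max_{\Delta_j}R_n/b_n$ is largest. Applying (3.4) to $B_j$ and to each interval shows that $\max_{\Delta_j}R_n/b_n=A_j^++o(1)$ a.s. By Lemma 1, $\min_{\Delta_j}S_n^0/b_n\ge y_j-2\varepsilon$ infinitely often. Hence $\limsup S_n/b_n\ge c-2\varepsilon$.

(b) Only $O(2^{j\alpha})$ integers $n\in B_j$ have $r(n)\ne r(n-1)$. By (2.6) and boundedness of the kernels, for large $j$ and each $u\in D\setminus U$, at least $c2^j$ of the others satisfy $|K_{r(n)}(u)|\ge c$. Thus, for every $\lambda>0$,

$$\sum_{n\in B_j:\,r(n)=r(n-1)}P(|K_{r(n)}(X)Y|>\lambda b_n)\ge c2^jP(|Y^*|>\lambda\beta_{j+1}/c).$$

The right side has infinite sum. When $r(n)=r(n-1)$, we have $S_n-S_{n-1}=K_{r(n)}(X_n)Y_n+O(\log n)$. The second Borel–Cantelli lemma gives $\limsup|S_n-S_{n-1}|/b_n=\infty$ a.s. ∎

Theorem 2 rests on the next lemma. Its lower bound is obtained by revealing the phases in groups and discarding the unfavourable frequencies after each group.

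LEMMA 3. *Fix $C_0$ and a finite family of probability densities. Let $\varphi_1,\dots,\varphi_n$ be independent with densities from this family, let $\omega_i$ be real, and put*

$$c_{ir}=\cos(r\varphi_i+\omega_i)-E\cos(r\varphi_i+\omega_i).$$

*Let $\Gamma$ be a set of $N$ positive integers, let $H=\log N$, and let $a_i\ge0$ satisfy $\sum\min(a_i,a_i^2)\le C_0H$. Put $L(t)=\sum g(ta_i)$. Then, uniformly as $N\to\infty$ and $\min\Gamma\to\infty$,*

$$E\max_{r\in\Gamma}\sum_ia_ic_{ir}=\inf_{t>0}\frac{H+L(t)}t+o(H).$$

PROOF. The function $g$ is even and convex, with $|g'|\le1$, $g''\le1$, $g(v)\asymp\min(|v|,v^2)$, and $g(v)/v\uparrow1$ as $v\to\infty$. Denote the infimum by $\gamma_0$. Taking $t=1$ shows that $\gamma_0=O(H)$.

*Upper bound.* By the Riemann–Lebesgue lemma, $r\varphi_i+\omega_i$ is asymptotically uniform modulo $2\pi$. So the second derivative of $\log Ee^{vc_{ir}}$ tends to $g''(v)$ uniformly on bounded sets. Both $\log Ee^{vc_{ir}}$ and $g(v)$ vanish at zero together with their first derivatives. For large $v$ we use $c_{ir}\le1+o(1)$. It follows that $\log Ee^{vc_{ir}}\le(1+o(1))g(v)$ uniformly in $v\ge0$. Jensen's inequality now bounds the expected maximum by $t^{-1}\{H+(1+o(1))L(t)\}$ for every $t>0$.

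*Choice of groups.* Fix $\varepsilon\in(0,1)$. The function $J(t)=tL'(t)-L(t)$ is continuous and nondecreasing. Let $t$ be the largest number in $(0,1/\varepsilon]$ with $J(t)\le(1-\varepsilon)H$. Then

$$L'(t)\ge(1-\varepsilon)\gamma_0-\varepsilon H.\tag{3.5}$$

Indeed, either $L'(t)=\{(1-\varepsilon)H+L(t)\}/t$, or $t=1/\varepsilon$ and $L'(t)\ge L(t)/t\ge\gamma_0-\varepsilon H$.

Fix a large $M$. Each index with $a_i>M$ forms a group of the first kind, and there are at most $C_0H/M$ of these. Divide the other indices into groups $G$ of the second kind with $\sum_Ga_i^2\le2M^4$, all but one having $\sum_Ga_i^2\ge M^4$. There are at most $1+C_0H/M^3$ of these. Put

$$T_{Gr}=\sum_{i\in G}a_ic_{ir},\qquad T_G=\sum_{i\in G}a_i\cos\Theta_i,$$

where the $\Theta_i$ are independent uniform angles.

For a group $\{i\}$ of the first kind, set $y_G=(1-\varepsilon)a_i$ and $\pi_G=P(\cos\Theta_i\ge1-\varepsilon/2)$.

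For a group of the second kind, set $\mu_G=\sum_Ga_ig'(ta_i)$ and $J_G=t\mu_G-\sum_Gg(ta_i)$. Under the measure tilted by $e^{tT_G}$, the variable $T_G$ has mean $\mu_G$ and variance at most $2M^4$. Chebyshev's inequality under that measure gives

$$P(T_G\ge\mu_G-2M^2)\ge\pi_G:=\tfrac12\exp(-J_G-2tM^2).$$

Set $y_G=\mu_G-2M^2-1$.

All $\pi_G$ are bounded below by a positive constant depending only on $\varepsilon$ and $M$. Also $\sum J_G\le J(t)$. Hence, for large $M$ and then large $N$,

$$N\prod_G(\pi_G/2)\ge\exp\{H-J(t)-C_\varepsilon H/M-C_{\varepsilon,M}\}\ge N^{\varepsilon/2}.\tag{3.6}$$

*One selection step.* We claim that, uniformly in $G$ and in nonrandom $\Gamma'\subset\Gamma$ with $|\Gamma'|\ge N^{\varepsilon/2}$,

$$P\big(\#\{r\in\Gamma':T_{Gr}\ge y_G\}\ge\pi_G|\Gamma'|/2\big)\to1.\tag{3.7}$$

Choose integers $Q\to\infty$ with $Q\le H$ and $Q<\min\Gamma$. Call $(r,r')$ resonant if $|kr+lr'|\le Q$ for some integers $(k,l)\ne(0,0)$ with $|k|,|l|\le Q$. Each $r$ is resonant with at most $(2Q+1)^3=o(|\Gamma'|)$ values $r'$. For the other pairs, each nonconstant Fourier coefficient of $(r\varphi_i+\omega_i,r'\varphi_i+\omega_i)$ tends to zero uniformly. So $(c_{ir},c_{ir'})$ converges in law, uniformly, to two independent copies of $\cos\Theta_i$.

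The characteristic function of this centred pair agrees with its limit to first order at the origin, and its second derivatives converge uniformly on bounded sets. At $a_iw$, with $a_i\le M$ and $w\in\mathbb R^2$ bounded, the difference is therefore $o(1)a_i^2$. Multiply over a group of the second kind. The characteristic function of $(T_{Gr},T_{Gr'})$ then differs by $o(1)$ from that of two independent copies of $T_G$. The variances are bounded, so the bounded Lipschitz distance between these laws tends to zero uniformly.

Let $\chi$ be the piecewise linear function that rises from $0$ at $y_G$ to $1$ at $y_G+1$. For a group of the first kind, let it reach $1$ at $(1-\varepsilon/2)a_i$ instead, and use the convergence of $(c_{ir},c_{ir'})$ directly. In both cases the average of $\chi(T_{Gr})$ over $\Gamma'$ has mean at least $\pi_G-o(1)$ and variance $o(1)$. This proves (3.7).

*Iteration.* Start with $\Gamma'=\Gamma$ and treat the groups in turn. If the event in (3.7) occurs, retain the $r$ with $T_{Gr}\ge y_G$. Otherwise retain those $r$ for which $|T_{Gr}|$ is at most twice its average over $\Gamma'$; these make up at least half of $\Gamma'$.

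By (3.6), the current set always has at least $N^{\varepsilon/2}$ elements. It is independent of the next group, so (3.7) applies conditionally. By the Cauchy–Schwarz inequality, the expected amount by which the smallest retained $T_{Gr}$ falls below $y_G$ is at most $o(1)\{|y_G|+(\sum_Ga_i^2)^{1/2}\}$. These amounts sum to $o(H)$. Evaluating at a surviving $r$ gives

$$E\max_{r\in\Gamma}\sum_ia_ic_{ir}\ge\sum_Gy_G-o(H)\ge(1-\varepsilon)L'(t)-CH/M-o(H).$$

Use (3.5), and let $M\to\infty$ and then $\varepsilon\to0$. ∎

For a finite convex $\mathcal L\ge0$ on $[0,\infty)$ with $\mathcal L(0)=0$, write

$$\rho(\mathcal L)=\inf_{t>0}\{1+\mathcal L(t)\}/t.$$

Since $\mathcal L(t)/t$ is nondecreasing, restricting the infimum to $t\le T$ changes it by at most $1/T$. Values $t<1/(1+\mathcal L(1))$ play no role. Consequently, by convexity, $\rho(\mathcal L_j)-\rho(\tilde{\mathcal L}_j)\to0$ whenever $\mathcal L_j$ is pointwise bounded and $\mathcal L_j-\tilde{\mathcal L}_j\to0$ pointwise. Also,

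$$\mathcal L(t)\ge\lambda\min(t,t^2)\text{ for all }t\quad\Longrightarrow\quad\rho(\mathcal L)\ge\min(\lambda,2\sqrt\lambda).\tag{3.8}$$

PROOF OF THEOREM 2. Changing the sign of $W$ leaves $\rho_n$ unchanged, so we consider $A_j^+$. By (2.8), conditions (2.5) and (3.3) hold for $W$ as well.

Lemma 2(i) with $\tau=2^{j/2}$ shows that $Y^\circ$ contributes $o(1)$ to $A_j^+$. With $\tau=\beta_j$ it shows the same for the remainder in (2.7). We discard both. Put

$$H=\alpha\log2^j,\qquad h=\beta_j/H,\qquad\xi_i=W_i/h,\qquad\nu_j=2^jH^{-1}E\min(|\xi|,\xi^2).$$

We have $2^j/H\asymp\psi(h)$, so $\nu_j\ge c\psi(h)P(|W|>h)$. Moreover,

$$E\min(|W|,W^2/h)=\int_0^h\frac{2y}hP(|W|>y)\,dy+\int_h^\infty P(|W|>y)\,dy.\tag{3.9}$$

By Karamata's theorem, $\nu_j$ is therefore bounded if and only if $\psi(y)P(|W|>y)$ is bounded.

*Step 1: a fixed amplitude.* Let $\zeta$ be a fixed complex function with finitely many values. Let $\Gamma$ consist of at least $c2^{j\alpha}$ of the degrees used on $B_j$, so that $\log|\Gamma|=H+O(1)$. Let $k\le2^{j+1}$ satisfy $kE\min(|\xi|,\xi^2)=O(H)$. Put $F_r(u)=\operatorname{Re}\{\zeta(u)e^{\mathrm ir\varphi(u)}\}$. We show that

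$$H^{-1}E\max_{r\in\Gamma}\sum_{i\le k}\{\xi_iF_r(X_i)-E\xi F_r(X)\}=\rho(\mathcal L)+o(1),\tag{3.10}$$

where $\mathcal L(t)=kH^{-1}Eg(t|\zeta(X)|\xi)$.

Condition on all $\xi_i$ and $\zeta(X_i)$. The $\varphi(X_i)$ are then independent, with densities from a fixed finite family. The difference between conditional and unconditional centring is a linear combination, with bounded coefficients, of finitely many centred sums of variables $\xi_i1\{\zeta(X_i)=a\}$. By Lemma 2(ii) and (3.3), each of these sums is $o(H)$ in $L^1$.

Put $a_i=|\zeta(X_i)\xi_i|$. By the same lemma, $H^{-1}\sum_{i\le k}\min(a_i,a_i^2)$ and, for each $t$, $H^{-1}\sum_{i\le k}g(ta_i)$ differ from their means by $o_P(1)$. Lemma 3 and the continuity of $\rho$ show that the conditional expectation of the normalized maximum is $\rho(\mathcal L)+o_P(1)$. By Lemma 2(ii), this conditional expectation differs from the unconditional one by $o(1)$ in $L^1$. This proves (3.10).

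*Step 2: $\nu_j$ bounded.* Fix $\gamma\in(0,1)$. There is a finite set of finitely valued functions such that every $s(\cdot)z(\cdot;\omega)$ is uniformly within $\gamma$ of one of them. For $n_0\in B_j$, choose such a function $\zeta$ for $\omega=r(n_0)\theta$, and let

$$\Delta(n_0)=\{n\in B_j:|n-n_0|\le\gamma2^j,\ |e^{\mathrm ir(n)\theta}-e^{\mathrm ir(n_0)\theta}|\le\gamma\}.$$

The integers $l$ with $|e^{\mathrm il\theta}-1|\le\gamma$ have bounded gaps. As the degrees are standard, at least $c_\gamma2^{j\alpha}$ of them are used on $\Delta(n_0)$.

In $E\max_{\Delta(n_0)}R_n/b_n$ we make three replacements.

- Replacing $s(\cdot)z(\cdot;r(n)\theta)$ by $\zeta$ costs $O(\gamma)$, by Lemma 2(i) with $\tau=h$.
- Replacing the upper summation limit $n$ by $n_0$ costs $O(\sqrt\gamma)$, by Lemma 2(i) with $\tau=\sqrt\gamma\,h$, applied on each side of $n_0$.
- Replacing $b_n$ by $b_{n_0}$ costs $O(\gamma)$, since $E\max_{B_j}|R_n|=O(\beta_j)$ by Lemma 2(i).

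By (3.10) with $k=n_0$, the result is $(\beta_j/b_{n_0})\rho(\mathcal L)+o(1)$. Restoring $sz$ in place of $\zeta$ changes $\mathcal L(t)$ by at most $C\gamma(t+t^2)$. Restricting to $t\le\gamma^{-1/2}$ shows that $\rho(\mathcal L)$ changes by $O(\sqrt\gamma)$. Since $\alpha\log n_0=H+O(1)$, we obtain, uniformly in $n_0$,

$$E\max_{\Delta(n_0)}R_n/b_n=\rho_{n_0}+O(\sqrt\gamma)+o(1).$$

For fixed $\gamma$, a bounded number of the sets $\Delta(n_0)$ cover $B_j$. So (3.4) gives $A_j^+=\rho_j^*+O(\sqrt\gamma)+o(1)$. Let $\gamma\to0$. Taking $t=1/h$ in (2.9) shows that $\rho_j^*$ is bounded.

*Step 3: $\nu_j\to\infty$ along a subsequence.* With positive probability, $|s(X)z(X;\omega)|\ge c$ for all $\omega$. Hence (3.8) gives $\rho_j^*\to\infty$ along the subsequence.

Fix $\lambda\ge1$ and put $k=\lfloor\lambda2^j/\nu_j\rfloor$. Then $k\le2^j$ eventually, and $k\to\infty$ because $\nu_j\le2^jE|W|/\beta_j$. By Jensen's inequality, $A_j^+$ does not increase when the centred terms with $i>k$ are removed. We have $kE\min(|\xi|,\xi^2)\sim\lambda H$, so Step 1 and the first and third replacements of Step 2 apply to the shortened sums. With (3.8) they give $\liminf A_j^+\ge c\sqrt\lambda$ along the subsequence. As $\lambda$ is arbitrary, $A_j^+$ is unbounded.

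Finally, $\Lambda$ is infinite for unbounded sequences and is unchanged by adding a null sequence. The last assertion therefore follows from Theorem 1. ∎

PROOF OF THEOREM 3. Fix $\varepsilon>0$ and let $\tau_j=\varepsilon\beta_j/j$. Lemma 2(i) gives

$$A_j^\pm\le C(\varepsilon+e_j),\qquad e_j=2^j\beta_j^{-1}E\min(|Y^*|,|Y^*|^2/\tau_j),\tag{3.11}$$

with $C$ independent of $\varepsilon$.

(a) By (3.9) and Karamata's theorem, the expectation in (3.11) is $o(\tau_j/\psi(\tau_j))$. Since $\psi(\tau_j)\asymp2^j/j$, we get $e_j\to0$. Hence $A_j^\pm\to0$ and $\Lambda^\pm=1$.

(b) The lower bound is immediate from (2.4). For fixed large $y$, the numbers $j^{1-p}2^j\beta_j^{-1}\min(y,y^2/\tau_j)$ grow geometrically until $\tau_j\asymp y$ and then decay geometrically. Their peak has order $2^jj^{-p}\asymp y^p(\log\log y)^{-p/2}$. So (2.5) gives $\sum j^{1-p}e_j<\infty$. By (3.11),

$$\sum_{j:\,A_j^\pm>\delta}j^{1-p}<\infty\qquad\text{for every }\delta>0.$$

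Let $c>\max(1,A^\pm+\sqrt{p-1})$ and $0<\delta<c-1$. In (2.4), the terms with $A_j^\pm\le\delta$ are at most $j^{-(c-\delta)^2}$, and the others are eventually at most $j^{1-p}$. The series therefore converges.

(c) Now Lemma 2(i) applies with $N\le j$, so (3.11) holds with $\tau_j=\varepsilon\beta_j/\log j$. The inequality $\min(y,y^2/\tau)\le y^p\tau^{1-p}$ gives $e_j=O((\log j)^{p/2-1})\to0$. ∎

PROOF OF THEOREM 4. For $k\ge k_0$, let $|W|$ be uniform on $[y_k-1,y_k]$ with probability $w_k/\psi(y_k)$. Here $k_0$ is large enough for these probabilities to sum to less than one. With the remaining probability let $|W|$ be uniform on $[0,1]$, and give $W$ an independent random sign. Put $h_n=b_n/(\alpha\log n)$. Then $n/(\alpha\log n)\sim c_0\psi(h_n)$ for a constant $c_0>0$, and

$$\rho_n=\rho(\mathcal L_n),\qquad\mathcal L_n(t)=\frac n{\alpha\log n}E\big[g(t|z(X;r(n)\theta)|W/h_n);X\notin U\big].$$

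(a) Take $w_k=k$, and choose $y_{k+1}\ge2y_k$ with $\psi_1(y_k)+y_k^p\le2^{-k}\psi(y_k)$. Both required moments are finite. For $n$ with $h_n\sim y_k$ we have $\mathcal L_n(t)\ge ck\min(t,t^2)$. By (3.8), $\rho_n$ is unbounded, and Theorem 2 applies.

(b) Take $w_k=w$. Let $\log y_k=(k\log^3k)^{1/d}$ if $d>0$, and $\log y_k=2^k$ if $d=0$. Then $E|W|^p<\infty$ and $y_{k+1}/y_k\to\infty$. The series $\sum(\log y_k)^{-a}$ converges for $a>d$ and diverges for $a<d$.

By Potter's bounds, the $k$th interval contributes at most $C_t\min(y_k/h_n,h_n/y_k)^\delta$ to $\mathcal L_n(t)$, for some $\delta>0$. The interval $[0,1]$ contributes $o(1)$. Up to $o(1)$, therefore, only the $y_k$ nearest to $h_n$ on the logarithmic scale matters. Writing $v_n=y_k/h_n$ for this $k$, we obtain $\rho_n=\Phi_w(v_n,r(n)\theta)+o(1)$, where

$$\Phi_w(v,\omega)=\inf_{t>0}t^{-1}\big\{1+c_0wv^{-p}E[g(tv|z(X;\omega)|);X\notin U]\big\}.$$

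This function is positive and continuous, and it tends to zero uniformly in $\omega$ as $v\to0$ or $v\to\infty$. It attains its maximum over $v>0$ and over $\omega$ in the closure of $\mathbb Z\theta$ modulo $2\pi$. Since $\Phi_w(w^{1/p}v,\omega)=w^{1/p}\Phi_1(v,\omega)$, we can choose $w$ to make this maximum equal to $A$.

The sequence $r\theta$ visits each neighbourhood of the maximizing $\omega$ with bounded gaps. Hence there are distinct $j_k\asymp\log y_k$ with $\rho^*_{j_k}\to A=\limsup\rho_j^*$. For each $\varepsilon>0$, all large $j$ with $\rho_j^*>\varepsilon$ lie within a bounded distance of some $j_k$. It follows that $\sum j^{-(c-\rho_j^*)_+^2}$ converges for $c>\max(1,A+\sqrt d)$ and diverges for $c<\max(1,A+\sqrt d)$. Theorem 2 completes the proof. ∎

**4. Trigonometric series estimators.** With $r=r(n)$, consider

$$m_n'(x)=\frac{\sum_{i\le n}K_r(X_i)Y_i}{nf_X(x)},\qquad\tilde m_n(x)=\frac{\sum_{i\le n}K_r(X_i)Y_i}{\sum_{i\le n}K_r(X_i)}.$$

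We centre the ratio at $m_n^0(x)=EK_r(X)Y/EK_r(X)$. For $u\in U$ put $S^2(u)=E(Y^2\mid X=u)$ and $V^2(u)=S^2(u)-m^2(u)$. In addition to (2.1), assume that

$$f_X\text{ and }m\text{ are Hölder continuous at }x,\quad S^2\text{ is continuous at }x,\quad f_X(x)V^2(x)>0.\tag{4.1}$$

Let $\tilde\Lambda^\pm$ denote the constants (2.4) for the responses $Y-m(x)$, with the corresponding $\sigma$. Subtracting $m(x)$ affects neither the tail conditions nor the form (2.8).

In this section $D=[-\pi,\pi]$ and

$$K_r(u)=\frac1{2\pi}\sum_{|k|\le r}e^{\mathrm ik(u-x)}=\frac{\sin((r+\frac12)(u-x))}{2\pi\sin(\frac12(u-x))}.$$

THEOREM 5. *Assume* (2.1) *and* (4.1). *Then* (2.2), (2.3) *and* (2.7) *hold, and* (2.6) *holds for standard degrees. Under* (2.5), *almost surely,*

$$\limsup\pm[m_n'(x)-Em_n'(x)]\Big(\frac n{2r\log\log n}\Big)^{1/2}=\Lambda^\pm\Big(\frac{S^2(x)}{\pi f_X(x)}\Big)^{1/2},$$

$$\limsup\pm[\tilde m_n(x)-m_n^0(x)]\Big(\frac n{2r\log\log n}\Big)^{1/2}=\tilde\Lambda^\pm\Big(\frac{V^2(x)}{\pi f_X(x)}\Big)^{1/2}.$$

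*If* (2.5) *fails and the degrees are standard, both normalized errors are a.s. unbounded.*

PROOF. The two expressions for $K_r$ give (2.2). They also give (2.7), with $\varphi(u)=u-x$, $\theta=0$ and $z_+=0$. We have $\int K_r^2\sim r/\pi$, and the integral outside any neighbourhood of $x$ is bounded. Since $EK_r(X)Y1\{X\in U\}=O(\log r)$, (2.3) holds with $\sigma^2=S^2(x)f_X(x)/\pi$.

For standard degrees, every degree used on $B_j$, except the first and last, is used at least $c2^j/\bar r$ times. For (2.6) it therefore suffices to bound from below the average of $\sin^2((r+\frac12)v)$ over these degrees, where $v=u-x$ stays away from $2\pi\mathbb Z$.

This average is $\frac12+O(1/(\bar r|\sin v|))$, which suffices unless $v=\pm\pi+w$ with $|\bar rw|\le C$. In that case the average differs by $o(1)$ from the mean of $\cos^2(t\bar rw)$ over $2^{-\alpha}\le t\le1$. This mean is a positive continuous function of $\bar rw$, so (2.6) follows.

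Theorem 1 now gives the assertions about $m_n'$. For the ratio, write $S_n[Z]$ for (1.1) with responses $Z$. Then

$$\tilde m_n(x)-m_n^0(x)=\frac{S_n[Y-m(x)]-(m_n^0(x)-m(x))S_n[1]}{nEK_r(X)+S_n[1]}.\tag{4.2}$$

By Theorem 3(a), $S_n[1]=O(b_n)=o(n)$ a.s. By Dini's test, $EK_r(X)\to f_X(x)$ and $m_n^0(x)\to m(x)$. It remains to apply Theorem 1 to $Y-m(x)$. ∎

**5. Orthogonal polynomial estimators.** Let $D\subset(-1,1)$, as in Härdle (1984). Let $K_r(u)=\sum_{k\le r}p_k(x)p_k(u)$, where the $p_k$ are the orthonormal Legendre polynomials.

THEOREM 6. *Assume* (2.1) *and* (4.1). *All assertions of Theorem 5 hold for the Legendre kernel, with the right sides of both displays multiplied by $(1-x^2)^{-1/4}$.*

PROOF. Write $x=\cos\theta$ and $u=\cos\varphi$. The Laplace and Christoffel–Darboux formulas (Szegő, 1975, Theorems 8.21.2 and 3.2.2) give

$$p_k(u)=\Big(\frac2{\pi\sin\varphi}\Big)^{1/2}\cos\big((k+\tfrac12)\varphi-\tfrac\pi4\big)+O(1/k)\quad\text{uniformly on }D,$$

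$$K_r(u)=\frac{r+1}{\sqrt{(2r+1)(2r+3)}}\cdot\frac{p_{r+1}(x)p_r(u)-p_r(x)p_{r+1}(u)}{x-u}.\tag{5.1}$$

These formulas and orthonormality imply (2.2). Also,

$$\int_{-1}^1K_r^2\,du=\sum_{k\le r}p_k^2(x)\sim\frac r{\pi\sin\theta},$$

and by (5.1) the integral outside any neighbourhood of $x$ is bounded. Thus (2.3) holds with $\sigma^2=S^2(x)f_X(x)/(\pi\sin\theta)$.

Substituting the Laplace formula into (5.1) gives, uniformly on $D\setminus U$,

$$K_r(u)=\frac1{2\pi\sqrt{\sin\theta\sin\varphi}}\left[\frac{\sin((r+1)(\varphi-\theta))}{\sin\frac12(\varphi-\theta)}-\frac{\cos((r+1)(\varphi+\theta))}{\sin\frac12(\varphi+\theta)}\right]+O(1/r).$$

This has the form (2.7). The amplitude $|z|$ is bounded below because

$$\sin^2\tfrac12(\varphi+\theta)-\sin^2\tfrac12(\varphi-\theta)=\sin\theta\sin\varphi\ge c.$$

For (2.6), average the square of the bracket over a long interval of degrees. The frequencies $2(\varphi-\theta)$, $2\varphi$ and $2\theta$ stay away from $2\pi\mathbb Z$. So the square of the first term has average at least $\frac12-o(1)$, and the cross term has average $o(1)$, uniformly in $u$. The square of the second term is nonnegative.

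Finally, let $F$ be $f_X$ or $mf_X$. The function $(F(u)-F(x))/(x-u)$ is integrable on $D$, where the $p_k$ are uniformly bounded, and it is bounded outside $D$. By approximation with square integrable functions, its Legendre coefficients tend to zero. Since $\int K_r=1$, (5.1) gives $\int K_rF\to F(x)$. The proof now ends with (4.2), as before. ∎

REMARK. In Theorem 4 the responses on $U$ may be taken symmetric. Then $m\equiv0$, and both estimators are centred at the true value. They are also asymptotically normal with the usual variance, since Lemma 2(i) with $N=1$ gives $R_n=o_P(n^{1/p})$. If each $B_j$ is cut into $j$ nearly equal intervals and the degree is held fixed on each, Theorem 3(c) restores the usual LIL for the same data, although the degrees change only by a factor $1+o(1)$.

The irregularity of the tails in these examples is needed. Condition (2.5) says that $\sum_j2^{jp}P(|Y|>2^j)(\log j)^{-p/2}<\infty$. If $y^pP(|Y|>y)$ is eventually nonincreasing, the terms of this series are $o(1/j)$, and Theorem 3(a) applies. For such tails and standard degrees, (2.5) alone is necessary and sufficient for the usual LIL.
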